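\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Acc}{\mathcal{S}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Uadm}{\mathcal{U}_{\mathsf{adm}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\begin{frontmatter}

\title{Euclidean Neighbors Suffice for the Completeness of Kinodynamic RRTs with Balanced State-based Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kinodynamic RRT with state-based steering tries to join each sample to its $k$ nearest nodes, and discards the sample when all attempts fail. Published completeness arguments either assume that the right parent is tried, or choose neighbors by a distance derived from the dynamics. We prove that the Euclidean distance is enough. Our hypothesis, \emph{balance}, says essentially that at every small scale a fixed share of the successful connections follows a solution. Under this hypothesis, with uniform sampling and an open goal region, the planner succeeds almost surely once $k$ exceeds a constant that depends on the problem. It is therefore complete when $k$ tends to infinity, however slowly. We apply this to an explicit cubic interpolation for fully actuated robots, under a nondegeneracy condition when there is only one joint. We also apply it to exact local steering of underactuated control-affine systems, along solutions of sufficient speed on which the Lie brackets have full and regular rank. The volume bound in our hypothesis cannot be dropped: for every $\alpha<1$, adding successful connections to a balanced steering function can make the planner incomplete, although it tries $N^\alpha$ neighbors at iteration $N$.
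\end{abstract}

\end{frontmatter}

\section{Introduction}

A randomized planner is \emph{probabilistically complete} if, on problems that have a solution with some clearance, its probability of success tends to one. For kinodynamic planners this property depends on two subroutines. One steers the system between two states, and the other decides from which nodes steering is attempted.

Caron, Pham and Nakamura~\cite{caron} studied the first subroutine for planners that interpolate in the state space. They proposed second-order continuity as a condition under which nearby states along a solution can be connected. The last step of their proof takes for granted that the planner attempts these connections. This holds if it tries every node. It is not guaranteed for an RRT that tries a few nearest nodes, such as the one in their simulations. Under momentum, the nodes nearest to a sample may all lie beside it or ahead of it, and none of them may be able to reach it.

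In this paper, we prove completeness for the nearest-neighbor planner itself, with the Euclidean distance (Section~\ref{sec:theorem}). We assume that the steering function is \emph{balanced} along a solution, which is a local condition on the volume of its successful connections. The theorem uses neither full actuation nor local controllability. The number of neighbors has to exceed a constant that depends on the problem, so any unbounded nondecreasing schedule works, including the usual logarithmic one.

We then check balance for two classes of systems, and show by a counterexample that the upper bound on volume is needed (Section~\ref{sec:practice}). Our constant is not explicit. We do not decide whether a prescribed value, such as $k=1$ or $k=10$, is enough.

\section{Background}

\subsection{Kinodynamic Constraints}

We consider a system $\dot x=f(x,u)$ with controls in a compact set $\Uadm$. The free state space $\X$ is a bounded open subset of $\RR^d$. Some coordinates may be angles modulo $2\pi$, since we use the linear structure only inside small balls. The task is to drive the system within $\X$ from $\xinit$ to an open goal region.

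\subsection{Randomized Planners}

A state-based steering function receives two states $y,z$. It either returns an admissible trajectory in $\X$ from $y$ exactly to $z$, or fails. We describe it by the measurable relation
\[
R(y)=\{z:\text{steering from $y$ to $z$ succeeds}\},\qquad R^{-1}(z)=\{y:z\in R(y)\}.
\]
Let $k_1\le k_2\le\cdots$ be positive integers. The planner starts from the tree $\{\xinit\}$ and proceeds as follows at iteration $N$.
\begin{enumerate}
\item It draws $z$ uniformly in $\X$, independently of the past.
\item It adds $z$ to the tree if there is a node $y$ such that $z\in R(y)$ and fewer than $k_N$ nodes are strictly closer to $z$ than $y$ is.
\end{enumerate}
Any such $y$ may serve as the parent of $z$, and $\norm{z-y}$ is the \emph{length} of the new edge. Rewiring does not change the set of nodes, so our results are unaffected by it.

\subsection{Steering Methods}

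With control-based steering, the sample only selects a node, and the new state is produced by integrating a control. Every selected node then has a chance to move forward. With state-based steering, the sample is also the new state. The states that a short trajectory can reach form a cone or a thin cusp, and the sample has to fall in the cusp of one of its own nearest nodes.

This is the difficulty. Suppose that the tree has a dense boundary whose normal is not a feasible direction. Then it accepts only samples whose distance to that boundary is comparable to the spacing of the nodes. As the spacing shrinks, the total progress could remain finite. We will show that, with enough neighbors, small protrusions of such a boundary grow through all scales.

\subsection{Previous works}

LaValle and Kuffner~\cite{lavalle} argued for the completeness of kinodynamic RRTs by postulating an attraction sequence. For control-based steering, Kunz and Stilman~\cite{kunz15} disproved completeness with fixed time steps and best inputs. Kleinbort et al.~\cite{kleinbort} addressed the positive case of random controls and durations, with one Euclidean neighbor. Their argument does not cover planners that discard unreachable samples.

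For exact steering, the classical theory concerns locally controllable systems, in which all sufficiently close states can be connected~\cite{svestka}. Beyond that class, neighborhoods are usually derived from the dynamics: steering times~\cite{kunz14}, weighted boxes~\cite{karaman13}, or balls of the optimal cost~\cite{webb,schmerling}. The poor behavior of the Euclidean distance on a pendulum was documented by Shkolnik et al.~\cite{shkolnik}. Recently, Moncton and Frew~\cite{moncton} pointed out a related gap in the analysis of sparse planners, where pruning can remove the branch that a proof follows.

We know of no earlier proof that Euclidean neighbors suffice for state-based steering without local controllability. The passage from one finite scale to all scales in our proof is modeled on renormalization arguments in percolation~\cite{grimmett}.

\subsection{Terminology}

The norm $\norm{\cdot}$ is Euclidean, with arbitrary fixed positive weights on the coordinates. We write $\B(x,r)$ for the open ball and $\mu$ for the volume. A ball is \emph{empty} if it contains no node. The letters $c,C$ denote positive constants that may change from line to line.

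A \emph{gauge} is a continuous function $g:\X\times(0,\infty)\to(0,\infty)$ for which there are an integer $Q\ge1$ and a constant $C_g\ge1$ such that
\begin{equation}\label{gauge}
\frac{\rho}{r}\le\frac{g(y,\rho)}{g(y,r)}\le\Big(\frac{\rho}{r}\Big)^{Q}\ \ (r\le\rho),
\qquad g(z,r)\le C_g\,g(y,r)\ \ (\norm{z-y}\le r).
\end{equation}
The main example is a multiple of $r^Q$. We define $r_z(T)$ by $g(z,r_z(T))=1/T$.

\section{Completeness Theorem}
\label{sec:theorem}

\subsection{System assumptions}

We follow a solution one arc at a time. An arc is an integral curve $x:[0,\ell]\to U$ of a Lipschitz unit vector field $F$, defined on an open set $U\subset\X$. Typically $F$ is the direction of $f(\cdot,u)$ for a constant control $u$. Nothing else about the dynamics enters the theorem.

\subsection{Interpolation assumptions}

The steering function is \emph{balanced} along $F$ on $U$ if the next two assumptions hold for one and the same gauge $g$.

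\begin{assumption}[Bounded volume]\label{ass:vol}
There is $r_0>0$ such that, for all $z\in U$ and $r\le r_0$, both $R(z)\cap\B(z,r)$ and $R^{-1}(z)\cap\B(z,r)$ have volume at most $g(z,r)$.
\end{assumption}

\begin{assumption}[Forward share]\label{ass:share}
For every $\varepsilon>0$ there are $c_0,r_0>0$ such that, for all $z\in U$ and $r\le r_0$, there is a random map $\Phi=\Phi_{z,r}$ on $\B(z,c_0r)$ with these properties:
\begin{enumerate}
\item[(a)] $\Phi(y)\in R(y)$ and $\norm{\Phi(y)-y-rF(z)}\le\varepsilon r$ for every $y$;
\item[(b)] for every $y$, the law of $\Phi(y)$ has density at most $1/(c_0\,g(z,r))$;
\item[(c)] every realization of $y\mapsto\Phi(y)-y$ is $1$-Lipschitz.
\end{enumerate}
\end{assumption}

Items (a) and (b) say that a fixed share of the volume allowed by Assumption~\ref{ass:vol} lies in the direction $F$. Item (c) is automatic when $\Phi$ applies a random control for a short time to a Lipschitz system. The map $\Phi$ is only a device of the proof, and the planner never uses it.

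A curve is \emph{balanced} if it consists of finitely many arcs, each with its own $F$, $U$ and $g$ as above. Since arcs can be subdivided, it is enough to check balance near each of their points.

\subsection{Completeness theorem}

We prepare the theorem with five lemmas, proved in~\ref{app}. Fix a balanced arc $x$ and a target $\Gamma=\B(x(\ell),\eta)$. The first lemma provides a measure of progress.

\begin{lemma}\label{lem:funnel}
There are a $1$-Lipschitz function $\psi_0$ on $\X$ and constants $\beta,\kappa,c_0,r_0\in(0,1)$ such that $\psi_0\ge0$ on $\B(x(0),\beta)$, the $r_0$-neighborhood of $Z=\{\psi_0\ge0\}$ lies in $U$, and Assumption~\ref{ass:vol} holds up to $r_0$. Moreover, for $z\in Z\setminus\Gamma$, $r\le r_0$ and $y\in\B(z,c_0r)$, the map $\Phi=\Phi_{z,r}$ satisfies
\[
\norm{\Phi(y)-z}\le2r,\qquad\psi_0(\Phi(y))\ge\psi_0(z)+2\kappa r .
\]
\end{lemma}

A \emph{height of slope} $\delta\le\kappa/2$ is a function $\psi=\psi_0-\pi$, where $\pi\ge0$ is $\delta$-Lipschitz. Heights are $2$-Lipschitz, and in the setting of Lemma~\ref{lem:funnel} they satisfy
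\begin{equation}\label{climb}
\psi(\Phi(y))\ge\psi(z)+\kappa r .
\end{equation}
A \emph{top} of $\psi$ is a node at which $\psi$ is largest.

We let the samples arrive as a Poisson process of unit intensity per volume and time. This does not affect whether the goal is eventually reached. Let $k(t)$ be the number of neighbors in force for the next sample after time $t$. Let $\Acc$ be the set in which that sample would be accepted. Nodes thus appear in a region $E$ at rate $\mu(\Acc\cap E)$. A ball is \emph{sparse} at time $t$ if it contains at most $1.1\,k(t)$ nodes.

All statements below hold for any finite nonempty initial tree, any nondecreasing schedule and any height, with uniform constants. By the Markov property they also apply from stopping times.

\begin{lemma}\label{lem:crowd}
There are $\theta_0\in(0,1)$ and $c_1>0$ with the following property. Let $z\in Z$, $\rho\le r_0$ and $\theta\le\theta_0$, and let $\B(z,\rho)$ contain $m_0\le1.1\,k(0)$ nodes at time $0$. Except with probability $\theta^{c_1k(0)}$, at every time $t\le\theta/g(z,\rho)$ the ball $\B(z,\rho/10)$ contains at most $\max(m_0,k(t))+k(t)/10$ nodes.
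\end{lemma}

\begin{lemma}\label{lem:escape}
Let $z\in Z\setminus\Gamma$ be a node and $r\le r_0$. Suppose that $\B(z,5r)$ contains at most $1.2\,k$ nodes, where $k=k(t)$. Let $Y$ be the set of nodes in $\B(z,c_0r)$. Put $\kappa'=\kappa c_0/4$, $R_r(y)=R(y)\cap\B(y,3r)$, and
\[
E=\{w:\norm{w-z}\le2r,\ \psi(w)\ge\psi(z)+\kappa'r\}.
\]
\begin{enumerate}
\item[(i)] If $|Y|<k$, then $\mu(\Acc\cap E\cap R_r(z))\ge c\,g(z,r)$.
\item[(ii)] If $|Y|\ge k$, then $\sum_{y\in Y}\mu(\Acc\cap E\cap R_r(y))\ge c\,k\,g(z,r)$.
\end{enumerate}
In both cases $\mu(\Acc\cap E)\ge c\,g(z,r)$.
\end{lemma}

We now fix
\[
A=4Q+2,\qquad B=2Q+7,\qquad J=2Q+8+Q(1+AB),\qquad p=J^{-2}.
\]

\begin{lemma}\label{lem:first}
There are $c_2,C_2>0$ such that the following holds when $k(0)$ is large enough. Let $y\in Z\setminus\Gamma$ be a node, and let $\B(y,\rho)$ be sparse at time $0$, with $\rho\le r_0$. With probability at least $1-p/4$, by time $C_2/g(y,\rho)$ the ball $\B(y,\rho)$ contains a node with $\psi\ge\psi(y)+c_2\rho$.
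\end{lemma}

The central property depends on integers $L,K$ and a slope $\delta$.
\begin{quote}
$\PP(L,\delta)$: Suppose that $k(0)\ge K$. Let $\psi$ be a height of slope $\delta$, with a top $y$ such that $\psi(y)\ge0$. Let $\B(y,\rho)$ be sparse, with $\rho\le r_0$. With probability at least $1-p$, by time $L/g(y,\rho)$ the tree meets $\Gamma$ or contains a node with $\psi\ge\psi(y)+L^A\rho$.
\end{quote}

\begin{lemma}\label{lem:base}
For every sufficiently large $L$, property $\PP(L,\kappa/2)$ holds for all $K$ above some threshold depending on $L$.
\end{lemma}

The proof of the theorem removes the dependence of $K$ on $L$.

\begin{theorem}\label{thm}
Suppose that a balanced curve leads from a node of the initial tree to the open goal region. There is a constant $K$ such that, for every nondecreasing schedule with $\sup_Nk_N\ge K$, the planner reaches the goal region almost surely. In particular, this holds whenever $k_N\to\infty$.
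\end{theorem}

\noindent\emph{Proof.} We show that there are $L_0$ and $K_1$ such that, for all $L\ge L_0$, $K\ge K_1$ and $\delta+(J+1)/L\le\kappa/2$,
\begin{equation}\label{step}
\PP\big(L,\delta+(J+1)/L\big)\ \Longrightarrow\ \PP(L^B,\delta).
\end{equation}
Let $\psi,y,\rho$ be as in $\PP(L^B,\delta)$. Put $T_0=1/g(y,\rho)$, and let $\lambda=L^{AB}\rho$ be the required gain.

We will build a sequence of heights $\varphi\le\psi-\norm{\cdot-y}/L$ whose top values are nondecreasing and at least $\psi(y)$. All their tops lie in $Z$. If one of these tops is at distance at least $L\lambda$ from $y$, then its $\psi$-value is at least $\psi(y)+\lambda$. In that case, or if the tree meets $\Gamma$, we have succeeded and we stop. So we only deal with tops in $Z'=Z\cap\B(y,L\lambda)$.

Call $(\varphi,z,T)$ \emph{fresh} at time $t$ if $z$ is a top of $\varphi$ at time $t$ and $\B(z,r_z(T))$ was empty at time $(t-T)^+$. We call $T$ the \emph{age}. We use two facts repeatedly. First, if $\varphi(z)$ exceeds by $h$ the top value of $\varphi$ at an earlier time, then $\B(z,h/2)$ was empty at that time. Second, by~\eqref{gauge},
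\begin{equation}\label{move}
g(z',sD)\ge s^Qg(z,D)/C_g\qquad\text{if }\norm{z'-z}\le D\text{ and }0<s\le1 .
\end{equation}

\paragraph{Recently empty balls are sparse}
We claim that the following holds except with probability $p/4$, simultaneously for all $z\in Z'$, $t\le L^BT_0$ and $T\in[L^{-J}T_0,L^BT_0]$:
\begin{equation}\label{good}
\begin{array}{c}
\text{if $\B(z,r_z(T))$ was empty at time $(t-T)^+$,}\\
\text{then $r_z(LT)\le r_0$ and $\B(z,r_z(LT))$ is sparse at time $t$.}
\end{array}
\end{equation}
Put $r=r_z(LT)$. An empty ball has radius at most $\operatorname{diam}\X$, so $r\le L^{-1/Q}r_z(T)\le r_0/40$ for large $L$. By~\eqref{gauge}, we also have $L^{-C}\le r/\rho\le L^C$.

Choose $\tilde\rho\in[20r,40r)$ of the form $2^j\rho$. In a fixed maximal $(\tilde\rho/40)$-separated subset of $Z'$, choose $\tilde z$ within distance $r$ of $z$. Let $\tilde t$ be the largest multiple of $L^{-J}T_0$ not exceeding $(t-T)^+$. For large $L$,
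\[
\B(z,r)\subset\B(\tilde z,\tilde\rho/10),\qquad
\B(\tilde z,\tilde\rho)\subset\B(z,r_z(T)),\qquad
t-\tilde t\le2T\le\frac{C/L}{g(\tilde z,\tilde\rho)} .
\]
Thus \eqref{good} follows from the conclusion of Lemma~\ref{lem:crowd}, applied from time $\tilde t$ with $m_0=0$ and $\theta=C/L$. There are at most $L^C$ triples $(\tilde\rho,\tilde z,\tilde t)$. The failure probability is at most $L^C(C/L)^{c_1K}$, which is below $p/4$ for suitable $L_0$ and $K_1$.

\paragraph{A first fresh triple}
Apply Lemma~\ref{lem:first} to $\varphi=\psi-\norm{\cdot-y}/L$. Except with probability $p/4$, a top $z$ of $\varphi$ at time $C_2T_0$ satisfies $\psi(z)\ge\psi(y)+D/L$, where $D=\rho+\norm{z-y}$. Here we take $L\ge1/c_2$. Hence $\B(z,D/(2L))$ was empty at time $0$. By~\eqref{move}, the triple $(\varphi,z,L^{Q+2}T_0)$ is fresh when $L$ is large.

\paragraph{An attempt}
Let $(\varphi,z,T)$ be fresh at time $t$, and put $r=r_z(T)$. We abort if the conclusion of~\eqref{good} fails for this triple. Otherwise, for $0\le i\le L^3$ define
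\[
t_i=t+iT/L,\qquad\varphi_i=\varphi-iL^{-4}\norm{\cdot-z},\qquad h_i=\varphi(z)+iL^{A-4}r .
\]
The attempt \emph{succeeds} at the first $i\ge1$ for which the top value of $\varphi_i$ at time $t_i$ is at least $h_i$. It \emph{fails} if there is no such $i$ and $\Gamma$ has not been met.

Apply the hypothesis of~\eqref{step} to $\varphi_{L^3}$, with the sparse ball of radius $r_z(LT)\ge r/L$. With probability at least $1-p$, it gives a gain of $L^{A-1}r$ within time $L^2T$, or a node in $\Gamma$. So the attempt fails with conditional probability at most $p$.

Suppose that it succeeds at step $i$. Let $z'$ be a top of $\varphi_i$ at time $t_i$, and put $D=\norm{z'-z}+L^Ar$. Then $\varphi_{i-1}(z')\ge h_{i-1}+L^{-4}D$. At time $t_{i-1}$, all nodes had $\varphi_{i-1}\le h_{i-1}$. So $\B(z',D/(2L^4))$ was empty at that time. By~\eqref{move} and~\eqref{gauge},
\[
g\big(z',D/(2L^4)\big)\ge\frac{L^A}{(2L^4)^QC_gT}\ge\frac LT .
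\]
Therefore $(\varphi_i,z',T/L)$ is fresh at time $t_i$. The top value has increased by at least $r$.

Suppose that it fails. Let $z'$ be a top of $\varphi_{L^3}$ at time $t+L^2T$, so that $\varphi(z')\ge\varphi(z)+\norm{z'-z}/L$. Put $D=\max(r,\norm{z'-z})$. If $\norm{z'-z}\le r/2$, the ball $\B(z',D/(4L))$ lies in $\B(z,r)$. Otherwise, it was empty at time $t$. In both cases it was empty at time $(t-T)^+$. By~\eqref{move}, the triple $(\varphi_{L^3},z',L^{Q+2}T)$ is fresh.

\paragraph{A run of attempts}
Make $J$ consecutive attempts, and abort at the second failure. Each attempt adds at most $1/L$ to the slope, so all slopes are at most $\delta+(J+1)/L$. All ages lie between $L^{-J}T_0$ and $L^{2Q+4}T_0$. The total time is at most $C_2T_0+JL^{2Q+6}T_0\le L^BT_0$, so \eqref{good} covers the whole run. Two failures occur with probability at most $\binom J2p^2\le p/2$.

Hence, with probability at least $1-p$, we either stop early with success or complete the run with at most one failure. In the second case, one of the last two attempts succeeds. At least $J-3$ successes precede it, so it starts from an age
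\[
T\le L^{2Q+7-J}T_0=L^{-1-Q(1+AB)}T_0 .
\]
Its top $z\in Z'$ satisfies $g(z,\lambda)\le C_g\,g(y,L\lambda)\le C_gL^{Q(1+AB)}/T_0\le1/T$. That attempt therefore gains at least $r_z(T)\ge\lambda$. This proves~\eqref{step}.

\paragraph{Conclusion of the proof}
Put $L_i=L_0^{B^i}$ and $\delta_i=\sum_{j\ge i}(J+1)/L_j$. Enlarge $L_0$ so that $\delta_0\le\kappa/2$ and Lemma~\ref{lem:base} applies to $L_0$. Choose $K\ge K_1$ from that lemma. By~\eqref{step}, $\PP(L_i,\delta_i)$ holds for every $i$ with this single $K$.

Suppose that at time $t$ the tree meets $\B(x(0),\beta)$ and $k(t)\ge K$. Let $y$ be a top of $\psi_0$. Choose $\rho\le r_0$ so small that $\B(y,\rho)$ contains no other node, and then choose $i$ with $L_i^A\rho>\sup\psi_0$. The gain in $\PP(L_i,\delta_i)$ is now impossible. So, given the past, the tree eventually meets $\Gamma$ with probability at least $1-p$. This bound holds at all later times too. By L\'evy's zero--one law, a tree that meets $\B(x(0),\beta)$ almost surely meets $\Gamma$.

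Apply this to the last arc of the curve, with $\Gamma$ inside the goal region. Work backwards, taking the ball $\B(x(0),\beta)$ of each arc as the target of the preceding one. The largest of the resulting constants $K$ proves the theorem.\hfill$\blacksquare$

\section{Completeness and state-based steering in practice}
\label{sec:practice}

\subsection{Cubic interpolation}

Consider a fully actuated robot with $n$ joints and state $(q,v)$, governed by
\[
M(q)\ddot q+b(q,\dot q)=u\in\Uadm ,
\]
with $M$ and $b$ continuous and $M$ invertible. An acceleration is \emph{strictly admissible} at a state if its torque lies in the interior of $\Uadm$. We write $|\cdot|$ for the standard norm of $\RR^n$.

Given two states with differences $\Delta q,\Delta v$ and mean velocity $\bar v\ne0$, put
\[
\tau=\langle\Delta q,\bar v\rangle/|\bar v|^2,\qquad w=\Delta q-\tau\bar v\ \perp\ \bar v .
\]
If $\tau>0$, let $\gamma$ be the cubic of duration $\tau$ that matches both states. Its acceleration is
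\begin{equation}\label{cubic}
\ddot\gamma(t)=\Delta v/\tau+6(1-2t/\tau)\,w/\tau^2 .
\end{equation}
Steering succeeds if $\tau>0$, the trajectory stays in $\X$, and its torques are admissible. For $n=1$ we have $w=0$, and this is the interpolation SOC1 of~\cite{caron}.

\begin{prop}\label{prop:cubic}
Suppose that a piecewise $C^2$ trajectory in $\X$, with torques in a compact subset of the interior of $\Uadm$, leads from $\xinit$ to the open goal region. If $n=1$, suppose also that $\{q:b(q,0)\in\partial\Uadm\}$ has measure zero. If $k_N\to\infty$, the planner with cubic interpolation succeeds almost surely.
\end{prop}

The extra condition holds for the torque-limited pendulum, where that set is finite.

\begin{proof}
We check balance along $F_a=(v,a)/\norm{(v,a)}$, on a small neighborhood $U$ of a state $(q_0,v_0)$ at which the constant acceleration $a$ is strictly admissible. For $z=(q_z,v_z)$, put $\tau_z=r/\norm{(v_z,a)}$. Given $\varepsilon$, we choose $\varepsilon_1$ small, then $\varepsilon_2$ small in terms of $\varepsilon_1$, and then $c_0$ and $r_0$.

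\emph{Moving states, $v_0\ne0$.} For later use we also treat the variant $R^{m,\nu}$, which requires in addition that $\tau\le1$ and $|w|\le\nu\tau^m$, where $m\ge2$ and $\nu>0$. For the plain cubic, take $m=2$ in what follows.

A successful connection of length at most $r$ has $\tau\le Cr$ and $|w|\le Cr^m$. For the plain cubic, the second bound holds because $\ddot\gamma(0)-\ddot\gamma(\tau)=12w/\tau^2$ is bounded. Given one endpoint and the velocity of the other, the remaining position lies in a cylinder of length $Cr$ and radius $Cr^m$. So Assumption~\ref{ass:vol} holds with $g=Cr^{n+1+m(n-1)}$.

Draw $\sigma$, $\Delta v$ and $\omega$ independently and uniformly, subject to $|\sigma-\tau_z|\le\varepsilon_1r$, $|\Delta v-\tau_za|\le\varepsilon_1r$ and $|\omega|\le\varepsilon_1r^m$. Set
\[
\Phi(q,v)=\big(q+\sigma(v+\Delta v/2)+\omega,\ v+\Delta v\big).
\]
The cubic to this point has $\tau=\sigma+O(|\omega|)$ and $|w|\le|\omega|$. By~\eqref{cubic}, its acceleration is $a+O(\varepsilon_1)$, which gives (a). Given $\Delta v$, the position has density at most $Cr^{m-1}r^{-mn}$, which gives (b). The displacement is $O(r)$-Lipschitz, which gives (c).

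\emph{Turning points, $n=1$, $v_0=0$, $a\ne0$ and $b(q_0,0)\notin\partial\Uadm$.} On at least one of the two intervals $I=\tau_z\pm[\varepsilon_1r/2,\varepsilon_1r]$, we have $|v_z+a\sigma/2|\ge|a|\varepsilon_1r/4$ for all $\sigma\in I$. Draw $\sigma$ uniformly in that interval and $a'$ uniformly within $\varepsilon_2$ of $a$. Let $\Phi$ apply the acceleration $a'$ for the time $\sigma$. From any $y\in\B(z,c_0r)$, the mean velocity has constant sign and satisfies $|\bar v|\ge c(|v_z|+r)$. The map $(a',\sigma)\mapsto\Phi(y)$ is injective, with Jacobian $\sigma|\bar v|$. So Assumption~\ref{ass:share} holds for the gauge $Cr^2(|v|+r)$.

If $b(q_0,0)\notin\Uadm$, admissible accelerations are bounded away from zero near this state. Then $|\Delta q|=|\Delta v|\,|\bar v|/|\ddot\gamma|\le Cr(|v|+r)$, and Assumption~\ref{ass:vol} holds for that gauge.

If $b(q_0,0)$ is interior to $\Uadm$, we take $g=Cr^2$, for which Assumption~\ref{ass:vol} is trivial. The preceding $\Phi$ works when $|v_z|\ge\varepsilon_2$. Otherwise, let $\Phi$ be the translation by $(\Delta q,a\sigma)$. Here $\sigma$ is uniform in $I$, and $\Delta q$ is independent and uniform, with the sign of $\bar v$ and $\varepsilon_1r\le|\Delta q|\le2\varepsilon_1r$. The duration $\Delta q/\bar v$ is positive, and the trajectory stays within $O(r)$ of $z$. Its acceleration $a\sigma\bar v/\Delta q=O((\varepsilon_2+r)/\varepsilon_1)$ is small, hence admissible. Items (a)--(c) follow.

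\emph{A balanced solution.} Approximate the acceleration of the given solution uniformly by a piecewise constant one. The velocity is then a polygonal path. There is $\eta>0$ such that we still have a strictly admissible solution after moving the initial state, and the other vertices of this path, by less than $\eta$.

Fix any such initial state with nonzero velocity. If $n\ge2$, almost every choice of the other vertices gives a path that avoids $v=0$. If $n=1$, almost every choice gives nonzero vertices and turning positions outside the exceptional null set. Indeed, a turning position has nonzero derivative with respect to the next vertex. So a balanced curve leads from that state to the goal.

It remains to obtain such a state as a node. The endpoint of a short motion from $\xinit$, with a nonzero strictly admissible acceleration, is interior to $R(\xinit)$. Hence $R(\xinit)\cap\B(\xinit,\eta/2)$ has positive volume. While the root is the only node in $\B(\xinit,\eta)$, every sample in this set is accepted. So a second node appears in $\B(\xinit,\eta)$ almost surely, and its velocity is almost surely nonzero. We apply Theorem~\ref{thm} from that moment.
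\end{proof}

\subsection{Underactuated systems}

Let $f(x,u)=f_0(x)+\sum_{i=1}^lu_if_i(x)$, with smooth fields. A state is \emph{regular} if, for each $j$, the brackets of $f_0,\dots,f_l$ of length at most $j$ span a space of locally constant dimension, and if this dimension equals $d$ for some $j$. For example, every state of the Dubins car is regular.

By \emph{exact local steering} with cap $\tau_*$ we mean the following rule. We have $z\in R(y)$ if and only if a piecewise constant admissible control drives $y$ to $z$ within $\X$, in time at most $\tau_*\norm{z-y}$.

\begin{prop}\label{prop:affine}
Suppose that a solution has a piecewise constant control with values in the interior of $\Uadm$, visits only regular states, and has speed greater than $1/\tau_*$. With exact local steering, the conclusion of Theorem~\ref{thm} holds.
\end{prop}

\begin{proof}
We use two classical results.

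The first is the nilpotent approximation~\cite{bellaiche,jean}. Near a regular state there are positive integer weights $w_1,\dots,w_d$ and charts centered at $y$, depending smoothly on $y$, with the following property. Divide the $j$-th coordinate by $\tau^{w_j}$. In the rescaled chart, the fields $\tau f_i$ extend smoothly to $\tau=0$, jointly with $y$, on compact sets. For each $y$, the limit fields are complete and bracket generating everywhere. Rescaling multiplies volumes by $\tau^{-Q}$, where $Q=\sum_jw_j$.

The second is Krener's construction~\cite{krener}. Given a bracket generating family, a point $P$ and $\varepsilon_1>0$, there are fields $X_1,\dots,X_d$ in the family and $s^*\in(0,\varepsilon_1)^d$ such that $s\mapsto e^{s_dX_d}\cdots e^{s_1X_1}(P)$ has rank $d$ at $s^*$.

Let $U$ be a small neighborhood of a point of the solution, and let $u$ be the control of an arc through that point. The rescaled fields are uniformly bounded on the unit ball. So forward and backward trajectories of duration $c\tau$ remain in this ball. Taking $c\tau=\tau_*r$ gives Assumption~\ref{ass:vol} with $g=Cr^Q$.

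Fix $y_0\in\overline U$, and affinely independent admissible controls $u^0,\dots,u^l$. The limits of the fields $f(\cdot,u^j)$ at $y_0$ are bracket generating. Apply Krener's construction to them, at the point $P$ that the limit of $f(\cdot,u)$ reaches from the origin in unit time.

For $z$ near $y_0$, put $\tau=r/\norm{f(z,u)}$. Let $\Phi$ apply $u$ for the time $\tau$, and then the $d$ selected controls for the times $\tau s_1,\dots,\tau s_d$. Here $s$ is uniform in a small fixed ball around $s^*$. By continuity in $C^1$, for $(y,\tau)$ near $(y_0,0)$ the map $s\mapsto\Phi(y)$ is injective, with Jacobian at least $c\tau^Q$. This gives (b).

The displacement is $rf(z,u)/\norm{f(z,u)}+O(\varepsilon_1r)$, and the duration is at most $(1+d\varepsilon_1)\tau$. The speed condition then gives (a) for small $\varepsilon_1$. A flow of duration $O(r)$ has an $O(r)$-Lipschitz displacement, which gives (c). Finitely many points $y_0$ suffice to cover $\overline U$, so the constants are uniform.
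\end{proof}

\subsection{Better steering can destroy completeness}

One might expect that it is enough for steering to succeed on suitable pairs near a solution, as in Assumption~\ref{ass:share}. This is false.

Consider $\ddot q=u\in[-1,1]^2$ with two angular coordinates and velocities in $(-3,3)^2$. There are no obstacles and the weights are equal to one. The initial velocity is $(1/2,0)$ and the goal is $\{v_1>2\}$. Any two states of $H=\{v_1<1\}$ can be joined within $H$: brake, move slowly, and accelerate again. Let $R^+$ be the steering function that makes all these connections, together with those of $R^{m,\nu}$ from the proof of Proposition~\ref{prop:cubic}.

\begin{prop}\label{prop:counter}
Let $\alpha,\eta\in(0,1)$ and $k_N=\lceil N^\alpha\rceil$. There are $m$ and $\nu$ such that the planner succeeds almost surely with $R^{m,\nu}$, but with probability less than $\eta$ with the larger relation $R^+$.
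\end{prop}

\begin{proof}
The motion with constant acceleration $(1/2,0)$ is balanced for $R^{m,\nu}$, so the first claim follows from Theorem~\ref{thm}.

With $R^+$, until a node leaves $H$, the tree consists of the root and of all samples in $H$. Consider a connection from $y\in H$ to $z\notin H$, of length $r$. It belongs to $R^{m,\nu}$, so $|\Delta v_1|\le\tau\le1$. Hence $\bar v_1\ge1/2$ and $|\Delta q|\ge\tau/2\ge|\Delta v_1|/2$. It follows that $|\Delta v_1|\le0.9\,r$.

Replace the coordinate $v_1$ of $z$ by that of $y$. This gives a point $z^*\in H$ with $\B(z^*,r/10)\subset\B(z,r)$. So $\B(z,r)\cap H$ has volume at least $cr^4$. For $z$ to be accepted from $y$, this set must contain fewer than $k_N$ earlier samples. When $r\ge2^j(k_N/N)^{1/4}$, a binomial tail bound shows that this has probability at most $C\exp(-c\,16^j)$.

On the other hand, $\tau\le2r$. So the states of $R^{m,\nu}(y)\setminus H$ within distance $r$ of $y$ have volume at most $C\nu r^{3+m}$, where $C$ depends on $m$ but not on $\nu$. Sum over dyadic lengths and over the at most $N$ possible parents. The probability that sample $N$ is the first node outside $H$ is at most
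\[
C\nu N\,(k_N/N)^{(3+m)/4}.
\]
Choose $m$ with $(1-\alpha)(3+m)>8$. These bounds then sum to at most $C\nu$, which is less than $\eta$ for small $\nu$.
\end{proof}

The relation $R^+$ still satisfies Assumption~\ref{ass:share} along the solution, with the same gauge. So Assumption~\ref{ass:vol} cannot be dropped from Theorem~\ref{thm}. The extra connections fill $H$ so quickly that they shield its boundary from the rarer connections that cross it.

\section{Conclusion}

We proved that a kinodynamic RRT with balanced state-based steering needs no knowledge of the dynamics to select its parents. For an open goal region and uniform sampling, a problem-dependent constant number of Euclidean neighbors is enough. The counterexample shows that completeness is not monotone in the set of successful connections, so steering functions should be judged by the share of their connections that make progress. It remains open whether one value of $k$ works for all problems with balanced steering.

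\appendix

\section{Proofs of the lemmas}
\label{app}

We use two standard facts about the Poisson sampling. Suppose that a process $W$ starts at $0$ and jumps by a predictable amount $w_t(z)\in[0,1]$ when a sample $z$ arrives at time $t$. Then, for every real $s$,
\begin{equation}\label{mart}
\exp\Big(sW_t-\int_0^t\!\!\int_\X(e^{sw_{t'}(z)}-1)\,dz\,dt'\Big)
\end{equation}
is a supermartingale. Taking $s=-\log2$ gives the second fact. On a given time interval, the probability that a counting process has integrated rate at least $\Lambda$ and yet has fewer than $\Lambda/2$ jumps is at most $e^{-\Lambda/8}$. We call this the \emph{counting bound}.

\begin{proof}[Proof of Lemma~\ref{lem:funnel}]
Let $\Lambda\ge1$ be a Lipschitz constant of $F$, and set
\[
\psi_0(z)=\max_{0\le t\le\ell}\big[\beta(1+t)-e^{-\Lambda t}\norm{z-x(t)}\big].
\]
This function is $1$-Lipschitz, and nonnegative on $\B(x(0),\beta)$. If $z\in Z$ and $t$ attains the maximum, then $\norm{z-x(t)}\le\beta(1+\ell)e^{\Lambda\ell}$. Choose $\beta<1$ so that this is at most $\eta/2$ and $Z$ is a compact subset of $U$. If moreover $z\notin\Gamma$, then $t\le\ell-\eta/2$.

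Use Assumption~\ref{ass:share} with $\varepsilon=\beta/8$. Decrease the constants so that $c_0\le\varepsilon$, $r_0\le\min(\eta/2,\beta/(2\Lambda))$, and the other requirements on $r_0$ hold. Then $\norm{\Phi(y)-z-rF(z)}\le\beta r/4$. This gives $\norm{\Phi(y)-z}\le2r$ and
\[
\norm{\Phi(y)-x(t+r)}\le(1+\Lambda r)\norm{z-x(t)}+\Lambda r^2/2+\beta r/4 .
\]
Using $t+r$ in the definition of $\psi_0$, we get $\psi_0(\Phi(y))\ge\psi_0(z)+\beta r/2$. Take $\kappa=\beta/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
The acceptance rule has the following consequence. When a node is added to a set whose diameter is smaller than the length of the new edge, that set contains fewer than $k$ nodes just before.

For $y\in\B(z,\rho)$, put $D(y)=\rho-\norm{y-z}$, and give $y$ the weight $w(y)=(D(y)/\rho)^d$. Call a new node $y$ of this ball \emph{long} if its edge has length at least $D(y)/2$, and \emph{short} otherwise. Let $W_t$ be the total weight of the short nodes.

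Fix an integer $K'\ge k(0)$ and put $\varepsilon=0.9^d/10$. Stop the process when $k(t)>K'$ or $W_t\ge\varepsilon K'$. The shell $2^{-j-1}<D/\rho\le2^{-j}$ is covered by $C2^{j(d-1)}$ sets of diameter at most $2^{-j-2}\rho$. Before the stop, each of them contains at most $K'$ long nodes of the shell, each of weight at most $2^{-jd}$. Summing over $j$, and adding the initial and short nodes, the total weight in the ball is at most $CK'$.

The parent $y'$ of a short node $y$ lies in the ball and satisfies $w(y)\le2^dw(y')$. By Assumption~\ref{ass:vol} and~\eqref{gauge}, the mean rate of increase of $W$ is therefore at most $CK'g(z,\rho)$. Apply~\eqref{mart} with $e^s=1/\theta$, using $e^{sw}-1\le we^s$. The probability that the stopped process reaches $\varepsilon K'$ by time $\theta/g(z,\rho)$ is at most $\theta^{\varepsilon K'}e^{CK'}$. For small $\theta_0$, the sum of these bounds over $K'\ge k(0)$ is at most $\theta^{\varepsilon k(0)/4}$.

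Outside this event, $W_t<\varepsilon k(t)$ throughout. Points of $\B(z,\rho/10)$ have weight at least $0.9^d$, so this ball contains at most $k(t)/10$ short nodes. A long node in it has an edge of length at least $0.45\rho$, which exceeds its diameter. So its initial and long nodes together number at most $\max(m_0,k(t))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
(i) Take $\Phi=\Phi_{z,c_0r/4}$. The ball centered at $\Phi(z)$ with radius $\norm{\Phi(z)-z}$ lies in $\B(z,c_0r)$, so it contains fewer than $k$ nodes. With~\eqref{climb}, this gives $\Phi(z)\in\Acc\cap E\cap R_r(z)$ for every realization. The density bound (b) and~\eqref{gauge} give the claim.

(ii) Fix a realization of $\Phi=\Phi_{z,r}$. Say that $y'$ \emph{shields} $y$ if $\norm{\Phi(y)-y'}<\norm{\Phi(y)-y}$. With $\xi(y)=\Phi(y)-y$, this reads
\[
2\langle\xi(y),y-y'\rangle<-\norm{y-y'}^2 .
\]
If two points of $Y$ shielded each other, adding their inequalities would contradict (c). So there are at most $|Y|^2/2$ shielding pairs within $Y$.

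If $y\in Y$ and $\Phi(y)\notin\Acc$, at least $k$ nodes shield $y$. They all lie in $\B(z,5r)$. At most $1.2k-|Y|$ of them are outside $Y$, so at least $|Y|-0.2k\ge0.8|Y|$ are in $Y$. Hence there are at most $5|Y|/8$ such nodes $y$. For the others, $\Phi(y)\in\Acc\cap E\cap R_r(y)$. Taking expectations and using (b) gives (ii). The last assertion of the lemma follows because $|Y|\le1.2k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
For $1\le j\le j_0$, put $\rho_j=2^{-j}\rho$ and $T_j=\theta_0/g(y,\rho_j)$. By~\eqref{gauge}, the intervals $(T_j/2,T_j]$ are disjoint. By Lemma~\ref{lem:crowd}, except with probability $j_0\theta_0^{c_1k(0)}$, each ball $\B(y,\rho_j/10)$ contains at most $1.2\,k(t)$ nodes up to time $T_j$.

On the $j$-th interval, apply Lemma~\ref{lem:escape} with $r=\rho_j/50$. Nodes of $\B(y,\rho)$ with $\psi\ge\psi(y)+\kappa'\rho_{j_0}/50$ appear at rate at least $c\,g(y,\rho_j)$. The integrated rate is thus at least $cj_0$, with $c$ independent of $j_0$. Choose $j_0$ so that the counting bound is at most $p/8$, and then take $k(0)$ large. Finally, $T_{j_0}\le2^{Qj_0}/g(y,\rho)$.
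\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Put $T=1/g(y,\rho)$ and $\lambda=L^A\rho$, and assume that $y\notin\Gamma$. We show that either a single branch achieves the gain $\lambda$, or it is obstructed by a crowd of nodes which then achieves it.

\emph{A single branch.} By Lemma~\ref{lem:first}, except with probability $p/4$, a node $x_0\in\B(y,\rho)$ with $\psi(x_0)\ge\psi(y)+h_0$ appears by time $C_2T$, where $h_0=c_2\rho$. Fix $a\in(0,1/16]$ with $a\sup\psi_0\le r_0$. Put $h_i=(1+\kappa a)^ih_0$ and $\rho_i=ah_i$.

Given $x_i$, let $x_{i+1}$ be the next sample, accepted or not, that lies in $R(x_i)$, is within distance $2\rho_i$ of $x_i$, and has $\psi\ge\psi(x_i)+\kappa\rho_i$. Stop when $x_i\in\Gamma$ or $h_i\ge\lambda$. By induction, $\psi(x_i)\ge\psi(y)+h_i$, so $\rho_i\le r_0$. Summing the steps gives $\norm{x_i-y}\le Ch_i$.

By~\eqref{climb}, (b) and~\eqref{gauge}, the sample $x_{i+1}$ arrives at rate at least
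\[
c_0\,g(x_i,\rho_i)\ge c(1+\kappa a)^i/T .
\]
The expected total waiting time is at most $CT$, with $C$ independent of $L$. For large $L$, the sequence therefore stops by time $(L-1)T$, except with a further probability $p/4$.

If all its samples are accepted, we are done. Otherwise, let $x_{i+1}$ be the first rejected one. Then $\B(x_i,4\rho_i)$ contains at least $K$ nodes. They all lie in
\[
\Omega_0=\{x\in\X:\psi(x)\ge\psi(y)+h_0/2,\ \norm{x-y}\le C_3\lambda\}
\]
for a suitable constant $C_3$. It remains to treat the case where $\Omega_0$ contains $K$ nodes at time $(L-1)T$ and the tree does not meet $\Gamma$ by time $LT$.

\emph{A crowd stays locally sparse.} Let $s=\sigma\rho$, with $\sigma$ to be chosen. For $0\le j\le j_1=\lceil\lambda/(\kappa's)\rceil$, define
\[
\Omega_j=\{x\in\X:\psi(x)\ge\psi(y)+h_0/2+j\kappa's,\ \norm{x-y}\le C_3\lambda+2js\}.
\]
Their union $\Omega$ lies in $Z\cap\B(y,C\lambda)$, with $C$ independent of $\sigma\le1$. Take a maximal $s$-separated set of points $z_i\in\Omega$.

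Since $y$ is a top, the balls $\B(z_i,60s)$ are empty at time $0$ when $\sigma$ is small. By~\eqref{gauge}, $LT\,g(z_i,60s)\le CL^{AQ+1}\sigma$. Fix $\sigma$ so small that this is at most $\theta_0$ and $60s\le r_0$. From now on, constants may depend on $L$ and $\sigma$, but not on $K$ or $\rho$. In particular, $j_1$ and the number of points $z_i$ are bounded by constants, and $g(x,s)$ is comparable to $1/T$ for $x$ within distance $5s$ of $\Omega$.

By Lemma~\ref{lem:crowd}, with probability tending to one as $K\to\infty$, all balls $\B(z_i,6s)$ remain sparse up to time $LT$. On this event, Lemma~\ref{lem:escape} applies with $r=s$ to every node of $\Omega$. Moreover, $\Omega_*=\bigcup_i\B(z_i,2s)$ contains at most $Ck(t)$ nodes.

\emph{Its connections overlap little.} For a finite set $Y\subset\Omega_*$, put
\[
O(Y)=\sum_{x,x'\in Y}\mu\big(R_s(x)\cap R_s(x')\big).
\]
By Fubini's theorem and both bounds of Assumption~\ref{ass:vol}, every $x\in\Omega_*$ satisfies
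\[
\mu(R_s(x))\le C/T,\qquad\int_{\Omega_*\cap\X}\mu\big(R_s(x)\cap R_s(x')\big)\,dx'\le C/T^2 .
\]
Let $Y$ be the growing set of nodes in a fixed subset of $\Omega_*$, which is initially empty. The diagonal terms contribute at most $C/T$ to $O(Y)/|Y|$. To bound the other terms, associate with each sample $x'\in\Omega_*$ the average of $2\mu(R_s(x)\cap R_s(x'))$ over the nodes $x$ that belong to $Y$ when $x'$ arrives. As $|Y|$ is nondecreasing, the sum of these averages bounds the remaining contribution at all times up to $LT$. Its expectation is at most $LT\cdot C/T^2$.

Let $Y_j$ and $Y_*$ be the sets of nodes in $\Omega_j$ and $\Omega_*$. By Markov's inequality, except with probability $p/4$,
\begin{equation}\label{overlap}
O(Y)\le C|Y|/T\qquad\text{up to time $LT$, for }Y=Y_*,Y_0,\dots,Y_{j_1}.
\end{equation}

\emph{The crowd advances.} For $j<j_1$, put $E_j=\Acc\cap\Omega_{j+1}$. The Cauchy--Schwarz inequality gives
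\[
\sum_{x\in Y}\mu\big(E_j\cap R_s(x)\big)\le\mu(E_j)^{1/2}\,O(Y)^{1/2}.
\]
If all nodes of $Y_j$ fall under case (i) of Lemma~\ref{lem:escape}, take $Y=Y_j$. With~\eqref{overlap}, we obtain $\mu(E_j)\ge c|Y_j|/T$. If one of them falls under case (ii), take $Y=Y_*$. The left side is then at least $ck(t)/T$ and $O(Y_*)\le Ck(t)/T$, so $\mu(E_j)\ge ck(t)/T$. In either case, nodes appear in $\Omega_{j+1}$ at rate at least $c\min(|Y_j|,K)/T$.

Divide $[(L-1)T,LT]$ into $j_1$ equal intervals. We start with $|Y_0|\ge K$. By the counting bound, $|Y_j|\ge c^jK$ at the end of the $j$-th interval for every $j$, outside an event whose probability tends to zero as $K\to\infty$. Thus $Y_{j_1}$ is nonempty, and its nodes have $\psi\ge\psi(y)+\lambda$. The total failure probability is at most $3p/4+o(1)$, which is below $p$ for large $K$.
\end{proof}

\end{document}
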